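# The reach of the Fujisawa–Kojima–Nakata sparsity technique in the Monteiro–Zhang family of search directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujisawa, Kojima and Nakata showed how to form the Schur complement matrix of a sparse semidefinite program cheaply when its entries have the form $TA_jU\bullet A_i$. This covers the HRVW/KSH/M and Nesterov–Todd directions. We determine how far the technique extends in the Monteiro–Zhang family, for formulae that are valid for all data matrices. When $XZ$ is not a multiple of the identity, the directions of this form make up exactly two one-parameter families, each containing both known directions. The Alizadeh–Haeberly–Overton direction needs a sum of exactly $n$ such terms at almost every iterate. For relative accuracy $\varepsilon$ in a fixed narrow neighborhood of the central path, with $\operatorname{cond}(Z)\le\kappa$, its worst-case number of terms is $(1+o(1))\pi^{-2}\ln\kappa\,\ln(1/\varepsilon)$, as $\kappa\to\infty$ and $\ln(1/\varepsilon)/\ln\ln\kappa\to\infty$. The lower bounds count terms, not arithmetic operations.

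*Keywords:* Semidefinite programming; Search directions; Sparsity; Lower bounds; Zolotarev numbers

## 1. Introduction

A primal–dual interior-point method for semidefinite programming obtains its search direction from a linear system. Forming the coefficient matrix $B$ of that system, the Schur complement matrix, often dominates an iteration. Fujisawa, Kojima and Nakata [4] made this step cheap for sparse data and for two directions, the HRVW/KSH/M direction [6,8,11] and the Nesterov–Todd (NT) direction [14]. Their method rests on the fact that, for both,

$$B_{ij}=TA_jU\bullet A_i, \tag{1}$$

where $T$ and $U$ depend only on the iterate. They give three formulae $\mathcal F_1,\mathcal F_2,\mathcal F_3$ for evaluating (1) and a rule $\mathcal F_*$ for combining them. See [7] for the version used in SDPT3. They mention the Alizadeh–Haeberly–Overton (AHO) direction [1], but their method does not cover it. All three directions belong to the Monteiro–Zhang family [13,16,19]. We ask which members of that family have the form (1), and how many terms of this form the others need.

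We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $P\bullet Q=\operatorname{Tr}P^TQ$, and $\operatorname{sym}P=(P+P^T)/2$. The entrywise product is $P\circ Q$ and the Frobenius norm is $\|P\|_F$. Given $C\in\mathcal S^n$, $b\in R^m$ and linearly independent $A_1,\dots,A_m\in\mathcal S^n$, the problems to be solved are

$$\begin{aligned}&\min\{C\bullet X: A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq O\},\\&\max\{b^Ty: \textstyle\sum_i y_iA_i+Z=C,\ Z\succeq O\}.\end{aligned}\tag{2}$$

An *iterate* is a pair $X\succ O$, $Z\succ O$. Put $\mu=X\bullet Z/n$. For $0<\delta<1$, the narrow neighborhood $\mathcal N(\delta)$ consists of the iterates with

$$\|Z^{1/2}XZ^{1/2}-\mu I\|_F\le\delta\mu. \tag{3}$$

Section 2 recalls the Monteiro–Zhang family and defines the number of terms that a direction needs in a formula valid for all data.

Section 3 states the results.

- If $XZ\ne\mu I$, the directions of the form (1) make up exactly two one-parameter families (Theorem 1). The method of [4] applies to all of them without change.
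- The AHO direction needs exactly $n$ terms at almost every iterate (Theorem 2).
- For fixed $Z$ and a fixed scaling, the smallest error attainable with $r$ terms, in the worst case over $\mathcal N(\delta)$, is a Zolotarev number up to a factor polynomial in $r$ (Theorem 3). This determines the number of terms for the AHO direction asymptotically, including the constant. For rules that commute with orthogonal changes of basis, essentially the same lower bounds hold for data matrices with one nonzero entry (Corollary 4).

Section 4 gives examples, Section 5 discusses the scope of the results, and the Appendix contains the proofs.

The closest earlier work compares particular directions. Todd [15] examines the properties of twenty of them, Monteiro and Zanjácomo [12] give operation counts, and Toh [17] proposes cheaper substitutes for the AHO direction. To our knowledge, neither the classification nor the lower bounds below were known.

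Our upper bound uses a known tool, the ADI expansion for Lyapunov equations [10,18]. It is also known that inverse Lyapunov operators have short approximate Kronecker expansions [5], and that Cauchy matrices and Zolotarev numbers govern the eigenvalues of Lyapunov solutions [2,3]. The matrices (11) are of a type studied by Kwong [9]. Our lower bounds concern the whole direction operator, which collapses to one term when $XZ=\mu I$, however ill-conditioned its Lyapunov factor is. They also allow for the extra freedom that a formula has because it need only be correct on symmetric matrices.

## 2. Search directions

A Monteiro–Zhang direction is specified by a nonsingular scaling matrix $P$, and depends only on $M=P^TP\succ O$. It solves

$$\begin{aligned}&A_i\bullet dX=b_i-A_i\bullet X\quad(1\le i\le m),\\&\textstyle\sum_j A_j\,dy_j+dZ=C-Z-\sum_jy_jA_j,\\&M(dX\,Z+X\,dZ)+(Z\,dX+dZ\,X)M=L,\end{aligned}\tag{4}$$

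where $L\in\mathcal S^n$ depends on the method and plays no role here. For $A\in\mathcal S^n$, let $\mathcal H(A)$ be the unique solution $Y\in\mathcal S^n$ of

$$MYZ+ZYM=MXA+AXM. \tag{5}$$

Eliminating $dX$ and $dZ$ from (4) leaves a system for $dy$ with the matrix

$$B_{ij}=\mathcal H(A_j)\bullet A_i. \tag{6}$$

The standard choices are as follows.

- $M=Z$ gives the HRVW/KSH/M direction, with $\mathcal H(A)=\operatorname{sym}(XAZ^{-1})$. We denote its matrix (6) by $B'$.
- $M=W^{-1}$, where $W\succ O$ and $WZW=X$, gives the NT direction, with $\mathcal H(A)=WAW$.
- $M=X^{-1}$ gives the dual HRVW/KSH/M direction.
- $M=I$ gives the AHO direction.

An operator $\mathcal G$ on $\mathcal S^n$ *has $r$ terms* if

$$\mathcal G(A)=\sum_{k=1}^r\operatorname{sym}(T_kAU_k)\qquad\text{for all }A\in\mathcal S^n, \tag{7}$$

where $T_k,U_k\in R^{n\times n}$ need not be symmetric. The *length* $\ell(\mathcal G)$ is the least such $r$. Thus $\ell(\mathcal H)$ is the least number of expressions (1) whose sum equals (6) for all data. The matrices $T_k,U_k$ may depend on $X,Z,M$ in any way.

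Each term costs at most two passes of $\mathcal F_*$. Indeed, the formulae of [4] evaluate $TA_iU\bullet A_j$ on one triangle of index pairs, and with the indices of $T$ suitably ordered they do so for nonsymmetric factors too. The other triangle follows from $TA_jU\bullet A_i=T^TA_iU^T\bullet A_j$.

To measure approximations we use the local norm $\|A\|=(XAZ^{-1}\bullet A)^{1/2}$. The *error* of $\mathcal G$ is the least $\varepsilon$ such that

$$|(\mathcal H-\mathcal G)(A)\bullet A'|\le\varepsilon\,\|A\|\,\|A'\|\qquad\text{for all }A,A'\in\mathcal S^n. \tag{8}$$

Equivalently, for all data the matrix $\tilde B_{ij}=\mathcal G(A_j)\bullet A_i$ satisfies

$$|u^T(B-\tilde B)v|\le\varepsilon\,(u^TB'u)^{1/2}(v^TB'v)^{1/2}\qquad(u,v\in R^m).$$

Let $e_r(\mathcal H)$ be the infimum of the errors of operators with $r$ terms.

## 3. Computing directions term by term

If $XZ=\mu I$, then $\mathcal H(A)=\mu Z^{-1}AZ^{-1}$ for every $M$. The first theorem settles the case of one term at every other iterate.

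**Theorem 1.** *Let $X,Z,M\succ O$, and suppose that $XZ$ is not a multiple of $I$.*

(i) *We have $\ell(\mathcal H)=1$ if and only if there are $\alpha\ge0$ and $\beta\in R$ such that*

$$M^{-1}ZM^{-1}=\alpha Z^{-1}+\beta X \tag{9}$$

*or*

$$MZ^{-1}M=\alpha Z+\beta X^{-1}. \tag{10}$$

(ii) *In either family, $\beta=0$ gives the HRVW/KSH/M direction and $\alpha=0$ gives the NT direction. For $\beta\neq0$, formula (1) holds with the symmetric matrices*

$$\begin{aligned}T&=(M^{-1}+\sqrt\alpha\,Z^{-1})/\beta,&U&=M^{-1}-\sqrt\alpha\,Z^{-1}&&\text{in case (9)},\\T&=\beta\,(M-\sqrt\alpha\,Z)^{-1},&U&=(M+\sqrt\alpha\,Z)^{-1}&&\text{in case (10)}.\end{aligned}$$

(iii) *The operator $\mathcal H$ has length one and an inverse of length one if and only if it is the NT operator.*

The inverse in (iii) is the operator needed when (4) is reduced using a basis of the null space of the primal constraints. So the NT direction is the only member of the family for which both reductions have the form (1).

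For the next two theorems put

$$\hat X=Z^{1/2}XZ^{1/2},\qquad \hat M=Z^{-1/2}MZ^{-1/2},$$

and let $E$ be the set of distinct eigenvalues of $\hat M$. Write $n_+(K)$ and $n_-(K)$ for the numbers of positive and negative eigenvalues of $K\in\mathcal S^n$.

**Theorem 2.** (i) *We always have $\ell(\mathcal H)\le|E|$. For fixed $Z$ and $M$, equality holds for almost every $X\succ O$. In particular, the AHO operator has length $n$ at almost every iterate.*

(ii) *Suppose that $\hat M$ and $\hat X$ commute, with eigenvalues $t_k$ and $\xi_k$ in a common orthonormal eigenbasis. Then $\ell(\mathcal H)=\max\{n_+(K),n_-(K)\}$, where*

$$K_{kl}=\frac{t_k\xi_k+t_l\xi_l}{t_k+t_l}. \tag{11}$$

Far fewer terms may suffice if a small error is allowed. For a compact set $F\subset(0,\infty)$, define the Zolotarev number with positive shifts by

$$\zeta_r(F)=\inf_{p_1,\dots,p_r>0}\ \max_{t\in F}\ \prod_{k=1}^r\Big(\frac{t-p_k}{t+p_k}\Big)^2. \tag{12}$$

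It is unchanged when $F$ is rescaled or replaced by $\{1/t:t\in F\}$. For $\kappa>1$,

$$\exp\Big(-\frac{\pi^2r}{\ln\kappa}\Big)\le\zeta_r([1,\kappa])\le4\exp\Big(-\frac{\pi^2r}{\ln4\kappa}\Big). \tag{13}$$

Both inequalities are classical. We quote the upper bound from [3, Section 3]. It is met by Zolotarev's shifts, which are given explicitly by elliptic functions [18]. A short proof of the lower bound is in the Appendix.

**Formula with $r$ terms.**

*Step A.* Choose shifts $p_1,\dots,p_r>0$ for (12) on a set containing $E$. Let $S_0=I$.

*Step B.* For $k=1,\dots,r$, compute

$$U_k=\sqrt{2p_k}\,S_{k-1}(M+p_kZ)^{-1},\qquad T_k=2U_kMX,$$

$$S_k=S_{k-1}(M+p_kZ)^{-1}(M-p_kZ).$$

*Step C.* Evaluate $\tilde B_{ij}=\sum_{k}T_kA_jU_k\bullet A_i$ by $\mathcal F_*$.

Steps B and C take $O(rn^3)$ operations and at most $2r$ passes of $\mathcal F_*$. The next theorem shows that no choice of $r$ terms does much better in the worst case.

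**Theorem 3.** *Let $Z,M\succ O$ and $r\ge1$.*

(i) *For every $X\succ O$,*

$$e_r(\mathcal H)\le\sqrt{2\chi}\;\zeta_r(E),\qquad\text{where }\chi=\lambda_{\max}(XZ)/\lambda_{\min}(XZ).$$

*More precisely, the error of the formula above is at most $\sqrt{2\chi}$ times the maximum over $E$ of the product in (12).*

(ii) *For every $0<\delta<1$ there is an $X$ with $(X,Z)\in\mathcal N(\delta)$ and*

$$e_r(\mathcal H)\ge\frac{\delta}{8(r+1)^4}\,\zeta_r(E).$$

We now specialize to the AHO direction. Fix $0<\delta<1$. For $\kappa>1$ and $0<\varepsilon<1$, let $R=R(\kappa,\varepsilon)$ be the least $r$ such that $e_r(\mathcal H)\le\varepsilon$ at every iterate in $\mathcal N(\delta)$, of any order $n$, with $\operatorname{cond}(Z)\le\kappa$. Put

$$\bar r(\kappa,\varepsilon)=\Big\lceil\frac{\ln(4\kappa)\,\ln(c_\delta/\varepsilon)}{\pi^2}\Big\rceil,\qquad c_\delta=4\sqrt{\frac{2(1+\delta)}{1-\delta}}.$$

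Call a rule $(X,Z)\mapsto(T_k,U_k)_{k\le r}$ *equivariant* if conjugating $X$ and $Z$ by an orthogonal matrix conjugates every $T_k$ and $U_k$ by the same matrix. The rules of [4] are equivariant. So is Step B when $M=I$ and the shifts depend only on the eigenvalues of $Z$.

**Corollary 4.** *Let $M=I$.*

(i) *We have*

$$\frac{\ln\kappa}{\pi^2}\,\ln\frac{\delta}{8(R+1)^4\varepsilon}\le R\le\bar r(\kappa,\varepsilon). \tag{14}$$

*Hence $R=(1+o(1))\pi^{-2}\ln\kappa\,\ln(1/\varepsilon)$ as $\kappa\to\infty$ and $\ln(1/\varepsilon)/\ln\ln\kappa\to\infty$.*

(ii) *Suppose that (2) has a feasible solution with $X^*\bullet Z^*=0$ and $X^*+Z^*\succeq\sigma I$, where $\sigma>0$. At every feasible iterate in $\mathcal N(\delta)$ with $X,Z\preceq\gamma I$, error $\varepsilon$ is attained with $2\bar r(\kappa_0,\varepsilon)$ terms, where $\kappa_0=n\gamma/((1-\delta)\sigma)$. This bound does not depend on $\mu$.*

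(iii) *Let $A_1$ and $A_2$ each have a single nonzero entry, equal to $1$, in positions $(1,1)$ and $(2,2)$ respectively. Consider an equivariant rule with $r$ terms for iterates of order $n$. If it gives $B_{21}$ exactly at every iterate, then $r\ge n-1$. If $n\ge r+2$ and it gives $B_{21}$ within $\varepsilon(B'_{11}B'_{22})^{1/2}$ at every iterate in $\mathcal N(\delta)$ with $\operatorname{cond}(Z)\le\kappa$, then*

$$\varepsilon\ge\frac{\delta}{8(r+2)^4}\exp\Big(-\frac{\pi^2(r+1)}{\ln\kappa}\Big).$$

The proofs of Theorems 1–3 and Corollary 4 are in the Appendix.

## 4. Examples

### 4.1. A further direction with one term

Let $Z=I$ and $X=\operatorname{diag}(3,8,15)$, and take $\alpha=\beta=1$ in (9). Then

$$M^{-1}=\operatorname{diag}(2,3,4),\qquad T=\operatorname{diag}(3,4,5),\qquad U=\operatorname{diag}(1,2,3).$$

The operator $\mathcal H$ multiplies the $(1,2)$ entry of its argument by $5$. The NT and HRVW/KSH/M operators multiply it by $\sqrt{24}$ and $11/2$, so the three operators differ.

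In general, $M^{-1}$ is the NT scaling matrix of the pair $(\alpha Z^{-1}+\beta X,\,Z)$ in case (9), and of the pair $((\alpha Z+\beta X^{-1})^{-1},\,Z)$ in case (10). An existing NT routine therefore computes it.

### 4.2. The dual HRVW/KSH/M direction

Here $t_k=1/\xi_k$, so $K_{kl}=2/(t_k+t_l)$. This Cauchy matrix is positive semidefinite, and its rank is the number of distinct $t_k$. By Theorem 2(ii), the length equals the number of distinct eigenvalues of $XZ$. Exchanging the roles of $X$ and $Z$ thus raises the length from $1$ to $n$ at almost every iterate.

### 4.3. The AHO direction on sparse problems

Table 1 lists numbers of terms that suffice for every $n$. Table 2 gives operation counts for the three structured families in [4, Section 4]. It compares the formula of Section 3 with solving one dense equation (5) for each column of $B$. The counts use $\mathcal F_3$ for the data matrices with at most three nonzero entries and $\mathcal F_1$ for the others. Both tables follow from the bounds above and are not experimental results.

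Table 1. The values $\bar r(\kappa,\varepsilon)$ for $\delta=1/3$

| | $\varepsilon=10^{-4}$ | $\varepsilon=10^{-8}$ | $\varepsilon=10^{-12}$ |
|---|---|---|---|
| $\kappa=10^4$ | 13 | 23 | 32 |
| $\kappa=10^8$ | 23 | 42 | 60 |
| $\kappa=10^{12}$ | 34 | 61 | 88 |

Table 2. Operations for the AHO Schur complement matrix

| Relaxation | Column by column | With $r$ terms |
|---|---|---|
| Quadratic assignment of size $s$ | $O(s^9)$ | $O(rs^7)$ |
| Graph partitioning | $O(n^4)$ | $O(rn^3)$ |
| Maximum clique | $O(mn^3)$ | $O(r(n^3+m^2))$ |

## 5. Concluding remarks

(A) The lower bounds apply to sums of expressions (1). They do not bound the running time of arbitrary algorithms, such as iterative methods that never form $B$. All statements assume exact arithmetic.

(B) The error (8) controls the computed direction. In $\mathcal N(\delta)$ with $\delta\le1/4$, formulae (A.2) and (A.3) below give

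$$\mathcal H(A)\bullet A\ge\frac{1-\sqrt2\,\delta}{1+\delta}\|A\|^2\ge\tfrac12\|A\|^2.$$

Suppose that $\varepsilon<1/2$ and $\tilde B\,\widetilde{dy}=B\,dy$. Then $\tilde B(\widetilde{dy}-dy)=(B-\tilde B)dy$. Taking the inner product with $\widetilde{dy}-dy$ shows that the relative error of $\widetilde{dy}$, in the norm defined by $B'$, is at most $\varepsilon/(1/2-\varepsilon)$.

(C) The directions of Theorem 1 lie in the commutative class analysed in [13]. We have not tested whether any of them is preferable in practice to the two classical members.

## Appendix. Proofs

We begin with a change of variables. Put $\hat A=Z^{-1/2}AZ^{-1/2}$, and replace $Y,T_k,U_k$ by $Z^{1/2}YZ^{1/2}$, $Z^{1/2}T_kZ^{1/2}$, $Z^{1/2}U_kZ^{1/2}$. This turns (5) and (7) into the same equations for the triple $(\hat X,I,\hat M)$. It preserves lengths, local norms, errors, $\chi$, $E$ and membership in $\mathcal N(\delta)$. It acts on matrices $xx^T$ through an invertible linear map of $x$. An orthogonal change of basis has the same properties.

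Except in the proof of Corollary 4, we may therefore assume that $Z=I$ and $M=\operatorname{diag}(t_1,\dots,t_n)$. Then $\|A\|^2=\operatorname{Tr}AXA$, and $Y=\mathcal H(A)$ solves

$$MY+YM=MXA+AXM. \tag{A.1}$$

With $\Theta_{kl}=t_k/(t_k+t_l)$, this gives

$$\mathcal H(A)\bullet A'=2\,(\Theta\circ A')\bullet XA. \tag{A.2}$$

Since $\Theta_{kl}+\Theta_{lk}=1$, we have $\Theta_{kl}^2+\Theta_{lk}^2\le1$. Hence, for symmetric $A'$,

$$2\,(\Theta\circ A')\bullet A'=\|A'\|_F^2,\qquad 2\,\|\Theta\circ A'\|_F\le\sqrt2\,\|A'\|_F. \tag{A.3}$$

If $X=\operatorname{diag}(\xi_1,\dots,\xi_n)$, then $\mathcal H(A)=K\circ A$ with $K$ as in (11).

We need five lemmas.

**Lemma A.1.** *Let $\mathcal G$ have the form (7) and let $x\in R^n$. Then $y^T\mathcal G(xx^T)y=0$ whenever $y$ is orthogonal to $T_1x,\dots,T_rx$. In particular, $n_\pm(\mathcal G(xx^T))\le r$.*

**Proof.** We have $y^T\mathcal G(xx^T)y=\sum_k(y^TT_kx)(x^TU_ky)$. A quadratic form that vanishes on a subspace of codimension at most $r$ cannot be definite on a subspace of dimension $r+1$. □

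**Lemma A.2.** *For $K\in\mathcal S^n$, the operator $A\mapsto K\circ A$ has length $\max\{n_+(K),n_-(K)\}$. If this number is one, then $K=\operatorname{sym}(uv^T)$ for some $u,v\in R^n$.*

**Proof.** Let $r$ be the stated maximum, and let $\mathbf 1$ be the vector of ones. Lemma A.1 with $x=\mathbf 1$ shows that the length is at least $r$. Conversely, allowing zero vectors, we can write

$$K=\sum_{k=1}^r(a_ka_k^T-c_kc_k^T)=\sum_{k=1}^r\operatorname{sym}\big((a_k+c_k)(a_k-c_k)^T\big).$$

Take $T_k=\operatorname{diag}(a_k+c_k)$ and $U_k=\operatorname{diag}(a_k-c_k)$. □

**Lemma A.3.** *For distinct positive nodes $t_1,\dots,t_{r+1}$, the matrix*

$$G_{kl}=\frac{2\sqrt{t_kt_l}}{t_k+t_l}$$

*is positive definite. If a compact set $F\subset(0,\infty)$ has more than $r$ points, the nodes can be chosen in $F$ so that $G\succeq\zeta_r(F)I/(r+1)$.*

**Proof.** Cauchy's determinant formula gives

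$$\det G=\prod_{k<l}\Big(\frac{t_k-t_l}{t_k+t_l}\Big)^2.$$

The same formula applies to every principal minor, so $G\succ O$.

Choose nodes in $F$ that maximize this product. By Cramer's rule, and by maximality in the $k$th node,

$$\frac1{(G^{-1})_{kk}}=\prod_{l\ne k}\Big(\frac{t_k-t_l}{t_k+t_l}\Big)^2=\max_{t\in F}\prod_{l\ne k}\Big(\frac{t-t_l}{t+t_l}\Big)^2\ge\zeta_r(F).$$

Thus $\lambda_{\min}(G)\ge1/\operatorname{Tr}G^{-1}\ge\zeta_r(F)/(r+1)$. □

**Lemma A.4.** *Let $x$ be an eigenvector of $MX$ with nonzero components in exactly $q$ eigenspaces of $M$. Then $\mathcal H(xx^T)$ is positive semidefinite of rank $q$. Hence $\ell(\mathcal H)\ge q$.*

**Proof.** The matrix $MX$ is similar to $M^{1/2}XM^{1/2}$, so $MXx=\nu x$ with $\nu>0$. For $A=xx^T$, the right side of (A.1) is $2\nu xx^T$. Write $x=x_1+\dots+x_q$, where $x_a\ne0$, $Mx_a=\tau_ax_a$, and the $\tau_a$ are distinct. Then

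$$\mathcal H(xx^T)=2\nu\sum_{a,c=1}^q\frac{x_ax_c^T}{\tau_a+\tau_c}.$$

The $x_a$ are linearly independent, and the coefficient matrix is positive definite by Lemma A.3. The last assertion follows from Lemma A.1. □

**Lemma A.5.** *Let $t_1,\dots,t_{r+1}$ be distinct eigenvalues of $M$ whose matrix $G$ satisfies $G\succeq gI$, with $g\ge0$. Let $0<\delta<1$. Then there are an $X$ with $(X,Z)\in\mathcal N(\delta)$, a vector $x\ne0$ and a subspace $V$ of dimension $r+1$ such that*

$$y^T\mathcal H(xx^T)y\ge\frac{\delta g}{8(r+1)^3}\,\|xx^T\|\,\|yy^T\|\qquad(y\in V).$$

**Proof.** Put $s=r+1$. Order the basis so that the given eigenvalues come first, and let $V$ be the span of the first $s$ basis vectors. Take $X=\operatorname{diag}(\xi_k)$ with

$$\xi_k=1+\frac{\delta}{s^{3/2}}\sum_{j=1}^s\frac{t_j}{t_k+t_j}\quad(k\le s),\qquad\xi_k=1\quad(k>s).$$

Then $I\preceq X\preceq2I$ and $\mu\ge1$. Also

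$$\|X-\mu I\|_F\le\|X-I\|_F\le\delta\le\delta\mu,$$

so the iterate lies in $\mathcal N(\delta)$.

The leading $s\times s$ block of (11) is $K_0=\mathbf 1\mathbf 1^T+\delta s^{-3/2}\sum_jK^{(j)}$, where

$$\begin{aligned}K^{(j)}_{kl}&=\frac1{t_k+t_l}\Big(\frac{t_kt_j}{t_k+t_j}+\frac{t_lt_j}{t_l+t_j}\Big)\\&=\frac{t_j^2}{(t_k+t_j)(t_l+t_j)}+\frac{\sqrt{t_kt_j}}{t_k+t_j}\,G_{kl}\,\frac{\sqrt{t_lt_j}}{t_l+t_j}.\end{aligned}$$

The first summand is a positive semidefinite matrix of rank one. The second is $D_jGD_j$, where $D_j$ is diagonal and its $j$th diagonal entry is $1/2$. Therefore

$$\sum_jK^{(j)}\succeq g\sum_jD_j^2\succeq\frac g4I,\qquad\text{and so}\qquad K_0\succeq\frac{\delta g}{4s^{3/2}}I.$$

Let $x\in V$ have its first $s$ entries equal to $s^{-1/2}$. The leading block of $\mathcal H(xx^T)$ is $K_0/s$. Hence, for $y\in V$,

$$y^T\mathcal H(xx^T)y\ge\frac{\delta g}{4s^{5/2}}\,y^Ty.$$

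Finally, $X\preceq2I$ gives $\|xx^T\|\,\|yy^T\|\le2y^Ty$. □

**Proof of Theorem 1.** With $Z=I$, conditions (9) and (10) read

$$M^{-2}=\alpha I+\beta X\qquad\text{and}\qquad M^2=\alpha I+\beta X^{-1}.$$

Suppose that one of them holds. If $\beta=0$, then $M$ is scalar and $\mathcal H(A)=\operatorname{sym}(XA)$, which is the HRVW/KSH/M operator. If $\alpha=0$, then $M$ is a multiple of $X^{-1/2}$, which gives the NT operator.

Whenever $\beta\ne0$, the matrix $X$ is diagonal. In case (9), substituting $\xi_k=(t_k^{-2}-\alpha)/\beta$ in (11) gives

$$K_{kl}=\frac1\beta\Big(\frac1{t_kt_l}-\alpha\Big).$$

So $K=\operatorname{sym}(uv^T)$ with $u_k=(t_k^{-1}+\sqrt\alpha)/\beta$ and $v_k=t_k^{-1}-\sqrt\alpha$.

In case (10) we have $t_k^2-\alpha=\beta/\xi_k\ne0$, and

$$K_{kl}=\frac{\beta\,(t_kt_l-\alpha)}{(t_k^2-\alpha)(t_l^2-\alpha)}.$$

So $K=\operatorname{sym}(uv^T)$ with $u_k=\beta/(t_k-\sqrt\alpha)$ and $v_k=1/(t_k+\sqrt\alpha)$.

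Take $T=\operatorname{diag}(u)$ and $U=\operatorname{diag}(v)$, and undo the change of variables. This proves (ii) and the sufficiency in (i).

Conversely, suppose that $\ell(\mathcal H)=1$. By Lemma A.4, every eigenvector of $MX$ is an eigenvector of $M$. Since $MX$ is diagonalizable, it commutes with $M$, and hence so does $X$. We may thus take both $M$ and $X$ diagonal. By Lemma A.2, $K=\operatorname{sym}(uv^T)$. In particular $u_kv_k=\xi_k>0$.

For $a\in R^n$, let $[a]$ denote the linear form $z\mapsto a^Tz$. Multiply the identity $(t_k+t_l)K_{kl}=t_k\xi_k+t_l\xi_l$ by $z_kz_l$ and sum over $k$ and $l$. This gives

$$[t\circ u][v]+[t\circ v][u]=2\,[t\circ\xi][\mathbf 1].$$

Restrict to the hyperplane $\mathbf 1^Tz=0$. It has positive dimension, because $X$ is not scalar and so $n\ge2$. On this hyperplane,

$$[t\circ u][v]=-[t\circ v][u], \tag{A.4}$$

and a form $[a]$ vanishes identically exactly when $a$ is a constant vector.

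Suppose first that both sides of (A.4) vanish. Then one of $t\circ u,\,v$ is constant, and so is one of $t\circ v,\,u$.

- The vectors $u$ and $v$ cannot both be constant, since $X$ is not scalar.
- If $t\circ u$ and $t\circ v$ are constant, then so is $t_k^2\xi_k$, and (9) holds with $\alpha=0$.
- In the other two cases $t$ is constant, and (9) holds with $\beta=0$.

Otherwise all four forms in (A.4) are nonzero. By unique factorization, $[v]$ is proportional to $[u]$ or to $[t\circ v]$.

(a) Suppose that $[v]=c[u]$. Then (A.4) gives $c[t\circ u]=-[t\circ v]$. So there are constants $c_1,c_2$ with

$$v_k-cu_k=c_1,\qquad t_k(v_k+cu_k)=c_2\qquad(1\le k\le n).$$

It follows that $4c\,\xi_k=c_2^2t_k^{-2}-c_1^2$. Since $c\ne0$ and $\xi$ is not constant, $c_2\ne0$. Thus (9) holds with $\alpha=c_1^2/c_2^2\ge0$ and $\beta=4c/c_2^2$.

(b) Suppose that $[t\circ v]=c[v]$. Then (A.4) gives $[t\circ u]=-c[u]$. So there are constants $c_1,c_2$ with

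$$(t_k-c)v_k=c_1,\qquad(t_k+c)u_k=c_2\qquad(1\le k\le n).$$

Multiplying these equations gives $t_k^2=c^2+c_1c_2/\xi_k$. Thus (10) holds with $\alpha=c^2\ge0$ and $\beta=c_1c_2$. This completes (i).

For (iii), let $\ell(\mathcal H)=1$. The entries of $K$ are positive, and

$$K_{kl}^2-K_{kk}K_{ll}=\tfrac14(u_kv_l-u_lv_k)^2\ge0.$$

The inverse of $\mathcal H$ is entrywise multiplication by the numbers $1/K_{kl}$. If it also has length one, Lemma A.2 gives the same inequality for these reciprocals. Hence $K_{kl}=\sqrt{\xi_k\xi_l}$, which is the NT operator. Conversely, the NT operator has the inverse $A\mapsto W^{-1}AW^{-1}$. □

**Proof of Theorem 3.** (i) Put

$$\rho_k(t)=\prod_{j\le k}\frac{t-p_j}{t+p_j},\qquad h_k(t)=\frac{\sqrt{2p_k}\,\rho_{k-1}(t)}{t+p_k},$$

with $\rho_0=1$. Direct calculation gives

$$(s+t)\,h_k(s)h_k(t)=\rho_{k-1}(s)\rho_{k-1}(t)-\rho_k(s)\rho_k(t).$$

Summing over $k$, we obtain

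$$\sum_{k=1}^rh_k(s)h_k(t)=\frac{1-\rho_r(s)\rho_r(t)}{s+t}. \tag{A.5}$$

After the change of variables, Step B produces $U_k=h_k(M)$ and $T_k=2h_k(M)MX$. Therefore

$$\mathcal G(A)=\sum_kh_k(M)\,(MXA+AXM)\,h_k(M).$$

By (A.1) and (A.5),

$$(\mathcal H-\mathcal G)(A)=\rho_r(M)\,\mathcal H(A)\,\rho_r(M). \tag{A.6}$$

Let $\eta=\max_{t\in E}\rho_r(t)^2$. Apply (A.2) and (A.3) with $\rho_r(M)A'\rho_r(M)$ in place of $A'$. This yields

$$|(\mathcal H-\mathcal G)(A)\bullet A'|\le\sqrt2\,\eta\,\|A'\|_F\,\|XA\|_F.$$

The assertion follows from $\|A'\|_F^2\le\|A'\|^2/\lambda_{\min}(X)$ and $\|XA\|_F^2\le\lambda_{\max}(X)\|A\|^2$.

(ii) If $|E|\le r$, then $\zeta_r(E)=0$ and there is nothing to prove. Otherwise choose nodes by Lemma A.3 with $F=E$. Take $X,x,V$ from Lemma A.5 with $g=\zeta_r(E)/(r+1)$.

Let $\mathcal G$ be any operator with $r$ terms. By Lemma A.1 there is a nonzero $y\in V$ with $y^T\mathcal G(xx^T)y=0$. The pair $A=xx^T$, $A'=yy^T$ then shows that the error of $\mathcal G$ is at least $\delta\zeta_r(E)/(8(r+1)^4)$. □

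**Proof of Theorem 2.** Part (ii) follows from Lemma A.2. For (i), take the elements of $E$ as shifts. Then $\rho_r(M)=O$, and (A.6) gives $\ell(\mathcal H)\le|E|$.

For the equality, put $N=M^{1/2}XM^{1/2}$, and choose a unit vector $w$ in each eigenspace of $M$. For each such $w$, the determinant

$$\det[w,Nw,\dots,N^{n-1}w]$$

is a nonzero polynomial in $X\in\mathcal S^n$. To see this, take $N$ tridiagonal with nonzero off-diagonal entries, in an orthonormal basis that starts with $w$.

So for almost every $X$ all these determinants are nonzero. For such $X$, an eigenvector $v$ of $N$ is orthogonal to none of the chosen $w$, since otherwise it would be orthogonal to every $N^jw$. Then $M^{1/2}v$ is an eigenvector of $MX$ with a nonzero component in every eigenspace of $M$. Lemma A.4 gives $\ell(\mathcal H)\ge|E|$.

For the AHO direction, $\hat M=Z^{-1}$ has $n$ distinct eigenvalues for almost every $Z$. □

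**Proof of Corollary 4.** We return to the original variables, and first verify the lower bound in (13). For $p>0$, the function $\ln|(t-p)/(t+p)|$ is nonpositive, and

$$\int_0^\infty\ln\Big|\frac{t-p}{t+p}\Big|\,\frac{dt}t=-4\sum_{j\ge0}\frac1{(2j+1)^2}=-\frac{\pi^2}2.$$

So the mean of $\ln\rho_r^2$ over $[1,\kappa]$, with respect to $dt/t$, is at least $-\pi^2r/\ln\kappa$. Its maximum is no smaller.

(i) In $\mathcal N(\delta)$ we have $\chi\le(1+\delta)/(1-\delta)$. The upper bound in (14) follows from Theorem 3(i) and (13).

For the lower bound, apply Lemma A.3 with $r=R$ and $F=[1,\kappa]$, and let $Z=\operatorname{diag}(1/t_1,\dots,1/t_{R+1})$. Lemmas A.5 and A.1, used as in the proof of Theorem 3(ii), give

$$\varepsilon\ge\frac{\delta}{8(R+1)^4}\exp\Big(-\frac{\pi^2R}{\ln\kappa}\Big).$$

This is the lower bound in (14). In the stated limit, the upper bound gives

$$\ln(R+1)=O\big(\ln\ln\kappa+\ln\ln(1/\varepsilon)\big)=o\big(\ln(1/\varepsilon)\big),$$

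so the two sides of (14) are asymptotically equal.

(ii) Feasibility gives $(X-X^*)\bullet(Z-Z^*)=0$, and hence $X^*\bullet Z+X\bullet Z^*=n\mu$. The ranges of $X^*$ and $Z^*$ are orthogonal complements, and each of these matrices is at least $\sigma I$ on its range. So $u^TZu\le n\mu/\sigma$ for unit vectors $u$ in the range of $X^*$, and $u^TXu\le n\mu/\sigma$ for unit vectors $u$ in the range of $Z^*$.

We also have $Z^{-1}\preceq X/((1-\delta)\mu)$ and $X,Z\preceq\gamma I$. By the Courant–Fischer theorem, the $\operatorname{rank}X^*$ smallest eigenvalues of $Z$ lie in the first of the intervals

$$\Big[\frac{(1-\delta)\mu}\gamma,\ \frac{n\mu}\sigma\Big],\qquad\Big[\frac{(1-\delta)\sigma}n,\ \gamma\Big],$$

and the remaining eigenvalues lie in the second. Both intervals have endpoint ratio $\kappa_0$. Use $\bar r(\kappa_0,\varepsilon)$ shifts for each of the two reciprocal intervals, which together contain $E$. Every factor in (12) is at most one on $(0,\infty)$, so Theorem 3(i) and (13) give error at most $\varepsilon$.

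(iii) Conjugation by an orthogonal matrix respects the AHO operator, the local norm, $\mathcal N(\delta)$ and $\operatorname{cond}(Z)$. By equivariance, a guarantee for $B_{21}$ therefore gives the same guarantee for $y^T\mathcal H(xx^T)y$, for all orthogonal $x$ and $y$. In the approximate case, the permitted error is $\varepsilon\|xx^T\|\,\|yy^T\|$.

The proof of Theorem 2 and Lemma A.4 supply an iterate and a vector $x$ with $\mathcal H(xx^T)\succ O$. If $r\le n-2$, some $y\ne0$ is orthogonal to $x,T_1x,\dots,T_rx$. By Lemma A.1 the rule returns zero for this pair, so it is not exact.

For the second assertion, choose $r+2$ nodes in $[1,\kappa]$ by Lemma A.3. Let $Z^{-1}$ have these eigenvalues, repeated as necessary to reach order $n$. Lemma A.5, with $r+1$ in place of $r$, gives $X$, $x$ and a subspace $V$ of dimension $r+2$. This subspace contains a nonzero $y$ orthogonal to $x,T_1x,\dots,T_rx$. Hence

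$$\varepsilon\ge\frac{\delta\,\zeta_{r+1}([1,\kappa])}{8(r+2)^4},$$

and (13) completes the proof. □
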